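\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\GV}{\mathbb{V}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sh}{\mathrm{shift}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of the general Tauberian theorem\\
for values of dynamic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum dynamic games in which a bounded running cost is
averaged against a probability density on the half-line. The value is
assumed to be monotone in the payoff, to commute with nondecreasing
affine changes of the payoff, and to satisfy the dynamic programming
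principle. Khlopin proved that if the values for the uniform, the
exponential or the shifted power densities converge uniformly in the
initial state, then the values for any piecewise continuous density
converge uniformly to the same limit as that density is stretched in
time. We give a short proof, which applies one comparison inequality at
a maximum point of a function of one real variable. It treats the three
families together, needs dynamic programming only at integer times, and
covers every density.

\medskip
\noindent\textbf{MSC2010:} 91A25, 49L20, 40E05.

\noindent\textbf{Keywords:} dynamic programming principle, Tauberian
theorem, Abel mean, Ces\`aro mean, zero-sum games.
\end{abstract}

\section*{Introduction}

This paper concerns the value of a dynamic game whose payoff is spread
over a longer and longer time. Given a running cost $g$ and a density
$\mu$, one evaluates a process $z$ by
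\[
  \int_0^\infty \lambda\mu(\lambda t)\,g(z(t))\,dt
\]
and lets $\lambda\to+0$. The uniform density gives Ces\`aro means and
the exponential density gives Abel means. A Tauberian theorem transfers
convergence of the values from one density to another. Convergence is
always understood to be uniform in the initial state.

The equivalence of the Ces\`aro and Abel limits was proved by Lehrer and
Sorin \cite{LS} for one player in discrete time, by Oliu-Barton and
Vigeral \cite{OV} in continuous time, and by Ziliotto \cite{Z16} for a
class of nonexpansive operators that includes Shapley operators. Khlopin
\cite{K18} derived it from the dynamic programming principle for an
abstract value map. Other densities were treated in \cite{MS} for one
player, in \cite{K15} for games with a saddle point, and in \cite{Z18}
for operators in discrete time. The general theorem for abstract value
maps, which also allows power densities in the hypothesis, is due to
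Khlopin \cite[Theorems~1 and~2]{K}.

The proof in \cite{K} cuts the time axis at quantiles of the density,
repairs the intervals on which its logarithm oscillates, and passes
forward and backward through a chain of nested games. A dual game gives
the opposite bound, and discrete time needs a further argument. The
simplest earlier route we know is Ziliotto's, in discrete time. It uses
a one-block estimate from Ces\`aro to Abel and a chain of blocks from
Abel to Ces\`aro \cite[Theorem~1.2]{Z16}, followed by an induction on
the number of steps of a step density \cite[Theorem~1.8]{Z18}. It does
not treat power densities as a hypothesis.

Our aim is to prove Khlopin's theorem without partitioning time or
iterating the game. We let $\lambda\to0$ first, which assigns a limiting
error to each nonnegative integrable function. If this error is not
identically zero, we choose a tail of such a function at which the
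error, less a small multiple of the mass, is largest. Deleting an
initial interval of length $s$ from that tail must then lower the error
by an amount at least of order $s$. By dynamic programming it can lower
the error only by $o(s)$.

The framework and the use of test families that are flat near zero come
from \cite{K,K18,K15}. Comparing two evaluations on an initial interval
by nonexpansiveness, as in Step~1 of Section~\ref{s:prop}, is Ziliotto's
device \cite{Z16}, \cite[Lemma~2.2]{Z18}. Approximation of densities in
$L^1$ is used in both \cite{K} and \cite{Z18}. Penalizing a function and
examining its maximum is a standard technique, familiar from Dini
derivatives and viscosity solutions \cite{CIL}. Our contribution is to
apply it to the limiting error along the tails of a density, which
replaces all the chains and inductions above.

Section~\ref{s:set} gives the setting, Section~\ref{s:main} the theorem,
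and Section~\ref{s:games} some games to which it applies.
Section~\ref{s:disc} discusses the hypotheses, including the auxiliary
conditions of \cite[Theorem~6]{K}, one of which needs an extra
assumption. The complete proof of the main theorem is in
Sections~\ref{s:proof} and~\ref{s:prop}. Its only outside ingredients
are the density of continuous functions in $L^1$ and the continuity of
translation in $L^1$. Section~\ref{s:aux} treats the auxiliary
conditions.

\section{General setting}\label{s:set}

We write $\R_+=[0,\infty)$, $\|\cdot\|$ for the supremum norm, and
$\|\cdot\|_1$ for the norm of $L^1(\R_+)$.

\subsection*{The dynamic system}

Fix a nonempty set $\Omega$ of states, a nonempty set $\K$ of processes
$z\colon\R_+\to\Omega$, and a running cost $g\colon\Omega\to[0,1]$ such
that $g\circ z$ is Lebesgue measurable for every $z\in\K$.

\subsection*{Payoffs, values and the game value map}

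A \emph{payoff} is a bounded function $c\colon\K\to\R$. A \emph{game
value map} $\GV$ assigns to each payoff a bounded function
$\GV[c]\colon\Omega\to\R$ in such a way that
\[
  \GV[Ac+B]=A\,\GV[c]+B\quad(A\geq0,\ B\in\R),\qquad
  c_1\leq c_2\ \Rightarrow\ \GV[c_1]\leq\GV[c_2].
\]
Applying these rules to $c_1\leq c_2+\|c_1-c_2\|$ and to the symmetric
inequality gives
\begin{equation}\label{nonexp}
  \|\GV[c_1]-\GV[c_2]\|\leq\|c_1-c_2\|.
\end{equation}

\subsection*{Densities and operations on them}

A \emph{weight} is an integrable function $f\colon\R_+\to\R_+$. Its mass
is $m(f)=\int_0^\infty f(t)\,dt$, and a \emph{density} is a weight of
mass one. For $\lambda>0$ and $T\geq0$ put
\[
  f^\lambda(t)=\lambda f(\lambda t),\qquad (S_Tf)(t)=f(t+T),\qquad
  f^T_\sh=\frac{S_Tf}{m(S_Tf)},
\]
the last only when $m(S_Tf)>0$. The rescaling $f\mapsto f^\lambda$
preserves masses and $L^1$ distances. The value for a weight $f$ is
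\[
  \V[f]=\GV\Big[z\mapsto\int_0^\infty f(t)g(z(t))\,dt\Big].
\]
It satisfies $0\leq\V[f]\leq m(f)$ and, by \eqref{nonexp},
\begin{equation}\label{lip}
  \V[Af]=A\,\V[f]\quad(A\geq0),\qquad \|\V[f]-\V[h]\|\leq\|f-h\|_1 .
\end{equation}

\subsection*{The dynamic programming principle}

\begin{definition}
The map $\GV$ satisfies the \emph{dynamic programming principle at time}
$T>0$ if, for every density $\varrho$ with $m(S_T\varrho)>0$,
\begin{equation}\label{dpp}
  \V[\varrho]=\GV\Big[z\mapsto\int_0^T\varrho(t)g(z(t))\,dt
  +m(S_T\varrho)\,\V[\varrho^T_\sh](z(T))\Big].
\end{equation}
\end{definition}

By homogeneity, \eqref{dpp} gives, for every weight $f$,
\begin{equation}\label{dppw}
  \V[f]=\GV\Big[z\mapsto\int_0^Tf(t)g(z(t))\,dt+\V[S_Tf](z(T))\Big].
\end{equation}
When $m(S_Tf)=0$, this identity is just the definition of $\V[f]$.

\section{Main result}\label{s:main}

Let $\varpi_T=\frac1T1_{[0,T]}$ and
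$\pi_\lambda(t)=\lambda e^{-\lambda t}$. A \emph{power density} is a
density of the form $(\alpha+\beta t)^{-\gamma}$ with
$\alpha,\beta,\gamma>0$.

\begin{theorem}\label{main}
Let a game value map $\GV$ satisfy the dynamic programming principle at
all positive integer times, and let $U_*\colon\Omega\to[0,1]$. The
following conditions are equivalent.
\begin{itemize}
\item[$(a)$] $\|\V[\mu^\lambda]-U_*\|\to0$ as $\lambda\to+0$, for every
  density $\mu$.
\item[$(c)$] The same holds for every density $\mu$ that is piecewise
  continuous on $(0,\infty)$.
\item[$(u)$] $\|\V[\varpi_T]-U_*\|\to0$ as $T\to\infty$.
\item[$(u')$] $\|\V[\varpi_n]-U_*\|\to0$ as $n\to\infty$ through the
  integers.
\item[$(e)$] $\|\V[\pi_\lambda]-U_*\|\to0$ as $\lambda\to+0$.
\item[$(p)$] $\|\V[\varrho^T_\sh]-U_*\|\to0$ as $T\to\infty$, for some
  power density $\varrho$.
\item[$(q)$] The same holds for every power density $\varrho$.
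\end{itemize}
\end{theorem}

In particular, if the values in $(u)$, $(e)$ or $(p)$ have a uniform
limit, we may take it as $U_*$, and then all the families above converge
uniformly to it.

Theorem~\ref{main} contains both main theorems of \cite{K}. Theorem~1
there assumes \eqref{dpp} at all positive times. Theorem~2 there assumes
it at integer times, for processes that are constant on each interval
$[n,n+1)$.

\section{Particular game settings}\label{s:games}

\subsection{Games in normal form}

Suppose that, from a state $\omega$, strategies $l$ and $k$ chosen from
given nonempty sets produce a process $\zeta[\omega,l,k]\in\K$. Then
\[
  \GV[c](\omega)=\sup_l\inf_k c(\zeta[\omega,l,k])
\]
is a game value map, and so is the map with $\inf_k$ and $\sup_l$
interchanged. Theorem~\ref{main} applies to either one as soon as it
satisfies \eqref{dpp} at integer times. Control problems are the case of
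a single strategy $k$. For the reduction of differential games to game
value maps, see \cite[Section~3.2]{K}.

\subsection{Stochastic games}

Suppose instead that $\omega,l,k$ determine a probability on a
$\sigma$-algebra over $\K$, with expectation $\mathbb{E}^\omega_{lk}$.
Put
\[
  \GV[c](\omega)=\sup_l\inf_k\,
  \inf\{\mathbb{E}^\omega_{lk}c' : c'\geq c,\
  c'\text{ bounded and measurable}\}.
\]
This is a game value map, and on measurable payoffs it is the usual
lower value. So Theorem~\ref{main} applies if the payoffs on the two
sides of \eqref{dpp} are measurable and the lower value satisfies
\eqref{dpp} at integer times.

\section{Discussion of the conditions}\label{s:disc}

The proof uses only two properties of the uniform, exponential and power
families.

\begin{definition}
Densities $\varrho_\lambda$, given for small $\lambda>0$, form a
\emph{test family for} $U_*$ if
\begin{equation}\label{T1}
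  \limsup_{\lambda\to+0}\int_0^{s/\lambda}
  |\varrho_\lambda(t)-\lambda|\,dt=o(s)\qquad(s\to+0)
\end{equation}
and, for some $\delta>0$,
\begin{equation}\label{T2}
  \lim_{\lambda\to+0}\ \sup_{0\leq T\leq\delta/\lambda}
  \big\|\V[(\varrho_\lambda)^T_\sh]-U_*\big\|=0,
\end{equation}
these shifts being defined for all small $\lambda$.
\end{definition}

\begin{proposition}\label{key}
Under the assumptions of Theorem~\ref{main}, if there is a test family
for $U_*$, then $(a)$ holds.
\end{proposition}

The rest of this section is not needed for Theorem~\ref{main}. It
concerns the further conditions in \cite[Theorem~6]{K}.

Write $\Var_{[0,b)}f$ for the total variation of $f$ on $[0,b)$, and
$\Var f$ when $b=\infty$. For a density $\mu$ and $r\in(0,1)$, let
$q[\mu](r)$ be the least $q$ with $\int_0^q\mu=r$. We say that $\GV$
satisfies the \emph{asymptotic principle} if for each $\varkappa>0$
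there is $\eta>0$ such that the two sides of \eqref{dpp} differ in norm
by less than $\varkappa$ whenever $\Var\varrho<\eta$, $T>1$ is an
integer and $m(S_T\varrho)>0$. Consider two more conditions.
\begin{itemize}
\item[$(v)$] $\|\V[\mu_\lambda]-U_*\|\to0$ as $\lambda\to+0$ for every
  family of densities $\mu_\lambda$, $0<\lambda<\lambda_*$, such that
  $\sup_{t>0}\mu_\lambda(t)\to0$ and, for each $\varepsilon\in(0,1)$,
  \[
    \sup_\lambda\ q_\lambda\Var_{[0,q_\lambda)}\mu_\lambda<\infty,
    \qquad\text{where }q_\lambda=q[\mu_\lambda](1-\varepsilon).
  \]
\item[$(\exists)$] There is a test family for $U_*$.
\end{itemize}

\begin{theorem}\label{aux}
Let $\GV$ be a game value map and let $U_*\colon\Omega\to[0,1]$.

1) If the dynamic programming principle holds at all positive integer
times, then $(v)$ and $(\exists)$ are each equivalent to the conditions
of Theorem~\ref{main}.

2) If only the asymptotic principle holds, then the conditions of
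Theorem~\ref{main} and $(v)$ are still equivalent. They are also
equivalent to the existence of a test family for $U_*$ with
$\Var\varrho_\lambda\to0$.
\end{theorem}

The form of $(\exists)$ in \cite{K} has three requirements. First,
$\varrho_\lambda\leq\varrho_\lambda(0)=\lambda$. Second, for each
$\varepsilon>0$ there is $\delta_\varepsilon>0$ such that
$\varrho_\lambda\geq(1-\varepsilon)\lambda$ on
$[0,\delta_\varepsilon/\lambda]$ for small $\lambda$. Third, the
convergence \eqref{T2} holds over $0\leq T<q[\varrho_\lambda](r_0)$ for
some $r_0\in(0,1)$. Since $q[\varrho_\lambda](r_0)\geq r_0/\lambda$,
such a family is a test family. Conversely, under $(e)$ the family
$\pi_\lambda$ meets all three requirements. So Theorem~\ref{aux} also
holds with that form of $(\exists)$.

The assumption $\Var\varrho_\lambda\to0$ in part~2) does not appear in
\cite[Theorem~6]{K}. The following example shows that it cannot be
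omitted. The main theorems of \cite{K} are not affected.

\begin{example}
Let $\Omega=[0,1]$ and $g(\omega)=\omega$, and let $w$ be the indicator
of $\bigcup_{j\geq0}[2j,2j+1)$. Let $\K$ consist of the constant process
$z_*\equiv2/3$ and the processes $z_\theta=w(\cdot+\theta)$,
$\theta\geq0$. Put
\[
  \GV[c]\equiv\min\Big\{c(z_*),\ \sup_\theta c(z_\theta)\Big\}.
\]
The function $z_\theta-1/2$ has a primitive that vanishes at $0$ and is
bounded by $1/2$. Integration by parts therefore gives
$\|\V[f]-m(f)/2\|\leq\Var f$ for every weight $f$. All value functions
are constant, so the right side of \eqref{dpp} equals
$\V[\varrho1_{[0,T]}]+\V[S_T\varrho]$. Both sides of \eqref{dpp} are
thus within $2\Var\varrho$ of $1/2$. Hence the asymptotic principle
holds, even for all real $T$, and $(u)$ holds with limit $1/2$.

Now let $\varrho_\lambda$ equal $\lambda$ on $[0,1/(2\lambda)]$, then
$\lambda w$ until its mass reaches one, and zero afterwards. For
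$0\leq T\leq1/(2\lambda)$ put $x=1/2-\lambda T\in[0,1/2]$. The payoff of
$z_T$ under $(\varrho_\lambda)^T_\sh$ is at least
\[
  \frac{x/2-\lambda/2+1/2}{x+1/2}\geq\frac34-\lambda .
\]
So $\V[(\varrho_\lambda)^T_\sh]\equiv2/3$ for $\lambda<1/12$. Both forms
of $(\exists)$ therefore hold with $U_*\equiv2/3$, while $(u)$ fails for
this $U_*$.
\end{example}

\section{Proof of Theorem~\ref{main}}\label{s:proof}

Let $\sigma$ be one of the densities
\[
  1_{[0,1]}(t)\quad(\xi=-1),\qquad e^{-t}\quad(\xi=0),\qquad
  (1+\xi t)^{-1-1/\xi}\quad(\xi>0),
\]
and put $\varrho_\lambda=\sigma^\lambda$. The mass of
$S_T\varrho_\lambda$ is $\max(1-\lambda T,0)$, $e^{-\lambda T}$ and
$(1+\xi\lambda T)^{-1/\xi}$, respectively. In all three cases it follows
that
\begin{equation}\label{pareto}
  (\varrho_\lambda)^T_\sh=\varrho_{\lambda/(1+\xi\lambda T)}
  \qquad\text{whenever }1+\xi\lambda T>0 .
\end{equation}
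(This is the familiar stability of the generalized Pareto laws
\cite{BH}.) A power density $(\alpha+\beta t)^{-\gamma}$ has mass one,
so $\gamma>1$ and $\beta(\gamma-1)=\alpha^{1-\gamma}$. It therefore
equals $\varrho_{\lambda_0}$ with $\xi=1/(\gamma-1)$ and
$\lambda_0=\alpha^{-\gamma}$. By \eqref{pareto}, its shifts run through
$\varrho_\lambda$, $0<\lambda\leq\lambda_0$, with $\lambda\to0$ as
$T\to\infty$. Thus $(u)$, $(e)$, and the convergence in $(p)$ for a
given power density each say that
\begin{equation}\label{star}
  \|\V[\varrho_\lambda]-U_*\|\to0\qquad(\lambda\to+0)
\end{equation}
for the corresponding $\sigma$.

\subsection*{Proof of $(a)\Rightarrow(c)\Rightarrow(u),(e),(q)$ and
$(q)\Rightarrow(p)$}

The first implication is trivial. Condition $(c)$ gives \eqref{star} for
every $\sigma$ above, since each is piecewise continuous. Finally,
$(q)\Rightarrow(p)$ because $(1+t)^{-2}$ is a power density.

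\subsection*{Proof that each of $(u)$, $(e)$, $(p)$ implies $(a)$}

Suppose that \eqref{star} holds for one $\sigma$. The integral in
\eqref{T1} equals $\int_0^s|\sigma(t)-1|\,dt=o(s)$. For
$0\leq T\leq1/(2\lambda)$, the index on the right of \eqref{pareto} lies
in $(0,2\lambda]$, so \eqref{T2} holds with $\delta=1/2$. Hence
$\varrho_\lambda$ is a test family, and Proposition~\ref{key} gives
$(a)$.

\subsection*{Proof of $(u)\Leftrightarrow(u')$}

For $n=\lceil T\rceil$ we have
$\|\varpi_T-\varpi_n\|_1=2(1-T/n)\leq2/n$. Apply \eqref{lip}. \qed

\section{Proof of Proposition~\ref{key}}\label{s:prop}

For a weight $f$, define the error and the limiting error by
\[
  E(f)=\|\V[f]-m(f)U_*\|,\qquad
  D(f)=\limsup_{\lambda\to+0}E(f^\lambda).
\]
We must show that $D\equiv0$. By \eqref{lip}, both $E$ and $D$ are
$2$-Lipschitz for $\|\cdot\|_1$ and vanish at $0$. Also
$D(Af^b)=A\,D(f)$ for all $A,b>0$.

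\subsection*{Step 1. Comparing two densities}

Let $f,h$ be densities and $n$ a positive integer, and put
$d=\int_0^n|f(t)-h(t)|\,dt$. The total masses are equal, so
$|m(S_nf)-m(S_nh)|\leq d$. By \eqref{dppw} and \eqref{nonexp},
\[
  \|\V[f]-\V[h]\|\leq d+\|\V[S_nf]-\V[S_nh]\|
  \leq 2d+E(S_nf)+E(S_nh).
\]
Consequently,
\begin{equation}\label{compare}
  E(f)\leq E(S_nf)+E(h)+E(S_nh)+2\int_0^n|f(t)-h(t)|\,dt .
\end{equation}

\subsection*{Step 2. Choosing the worst tail}

Suppose that $D\not\equiv0$. Continuous, everywhere positive weights are
dense among all weights, so one of them, $f$, satisfies
$D(f)>\varepsilon\,m(f)$ for some $\varepsilon>0$. The function
\[
  t\mapsto D(S_tf)-\varepsilon\,m(S_tf)
\]
is continuous on $\R_+$, because translation is continuous in $L^1$. It
is positive at $0$, and it tends to $0$ at infinity because
$\|S_tf\|_1\to0$. It therefore attains its maximum at some $t_0$.
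Replace $f$ by $S_{t_0}f$. The maximum is now at $0$, which means that
\begin{equation}\label{worst}
  \varepsilon\int_0^sf(t)\,dt\leq D(f)-D(S_sf)\qquad\forall s\geq0 .
\end{equation}
Property \eqref{worst} is preserved when $f$ is replaced by $Af^b$,
since $S_s(Af^b)=A(S_{bs}f)^b$. Taking $A=1/m(f)$ and $b=m(f)/f(0)$, we
may assume that $m(f)=f(0)=1$.

\subsection*{Step 3. The contradiction}

Let $\varrho_\lambda$ be a test family and fix $s\in(0,\delta]$. For
small $\lambda$, apply \eqref{compare} to the densities $f^\lambda$ and
$\varrho_\lambda$, with $n=\lfloor s/\lambda\rfloor$. As $\lambda\to+0$,
the terms on the right behave as follows.
\begin{itemize}
\item We have $S_n(f^\lambda)=(S_{\lambda n}f)^\lambda$, and
  $S_{\lambda n}f\to S_sf$ in $L^1$ because $\lambda n\to s$. Since $E$
  is Lipschitz, $\limsup E(S_n(f^\lambda))=D(S_sf)$.
\item Both $E(\varrho_\lambda)$ and
  $E(S_n\varrho_\lambda)=m(S_n\varrho_\lambda)\,
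  E((\varrho_\lambda)^n_\sh)$ tend to $0$, by \eqref{T2}.
\item The integral is at most
  $\int_0^s|f(t)-1|\,dt+\int_0^{s/\lambda}|\varrho_\lambda(t)-\lambda|\,dt$.
\end{itemize}
Taking upper limits and using \eqref{worst}, we obtain
\[
  \varepsilon\int_0^sf(t)\,dt\leq
  2\int_0^s|f(t)-1|\,dt
  +2\limsup_{\lambda\to+0}\int_0^{s/\lambda}
  |\varrho_\lambda(t)-\lambda|\,dt .
\]
Divide by $s$ and let $s\to+0$. Since $f$ is continuous with $f(0)=1$,
and \eqref{T1} holds, we get $\varepsilon\leq0$. This contradiction
proves the proposition and completes the proof of Theorem~\ref{main}.
\qed

\section{Proof of Theorem~\ref{aux}}\label{s:aux}

\subsection*{Proof of $(a)\Rightarrow(v)\Rightarrow(u)$}

These implications do not use dynamic programming. The second follows by
taking $\mu_\lambda=\varpi_{1/\lambda}$. For the first, let
$\mu_\lambda$ be as in $(v)$, fix $\varepsilon\in(0,1)$, and define
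densities
\[
  \nu_\lambda(t)=\frac{q_\lambda\,\mu_\lambda(q_\lambda t)}
  {1-\varepsilon}\,1_{[0,1)}(t).
\]
Their variations on $[0,1)$ are uniformly bounded. As they have mass
one, the functions themselves are uniformly bounded too. By Helly's
selection theorem they form a relatively compact subset of $L^1$. The
maps $\nu\mapsto\V[\nu^b]$, $b>0$, are all $1$-Lipschitz, so the
convergence in $(a)$ is uniform on this subset. Moreover,
$q_\lambda\geq(1-\varepsilon)/\sup_{t>0}\mu_\lambda(t)\to\infty$. Hence
$\|\V[(\nu_\lambda)^{1/q_\lambda}]-U_*\|\to0$. Since
$\|\mu_\lambda-(\nu_\lambda)^{1/q_\lambda}\|_1=2\varepsilon$, we get
\[
  \limsup_{\lambda\to+0}\|\V[\mu_\lambda]-U_*\|\leq2\varepsilon .
\]
As $\varepsilon$ is arbitrary, $(v)$ follows.

\subsection*{Proof of parts 1) and 2)}

Section~\ref{s:proof} shows that $(u)\Rightarrow(\exists)$, and
Proposition~\ref{key} gives $(\exists)\Rightarrow(a)$. This proves
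part~1).

The test families of Section~\ref{s:proof} have
$\Var\varrho_\lambda=\lambda$, and that section uses dynamic programming
only through Proposition~\ref{key}. For part~2) it is therefore enough
to prove the proposition under the asymptotic principle, for a test
family with $\Var\varrho_\lambda\to0$.

In Step~2, choose the initial $f$ to be a nonnegative, continuous,
piecewise linear function of compact support plus a positive multiple of
$e^{-t}$. Such weights are dense, and they have finite variation, as do
their tails, multiples and rescalings. In Step~3, the principle is
applied only to $f^\lambda$ and $\varrho_\lambda$, at the time
$n=\lfloor s/\lambda\rfloor\to\infty$. Both
$\Var f^\lambda=\lambda\Var f$ and $\Var\varrho_\lambda$ tend to zero.
So \eqref{compare} holds for this pair with an extra term that vanishes
as $\lambda\to+0$, and the rest of the proof is unchanged. \qed

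\end{document}
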